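# ON CONSISTENCY OF LEAST SQUARES REGRESSION ESTIMATORS FOR SEQUENTIAL DESIGNS AND INTEGRABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator $\widehat f_{N(n)}=\sum_{k\le N(n)}\widehat c_ke_k$ of $f\in L^2[0,1]$ in the model $y_i=f(x_i)+\eta_i$, where $(e_k)$ is a complete orthonormal system, $N(n)\le n$ and $N(n)\to\infty$. The errors are nondegenerate i.i.d. innovations with mean zero and possibly infinite variance. Each point $x_i$ may depend on earlier observations, provided its conditional density given the earlier points is bounded by a constant. We prove that the prediction error at the observation points tends to zero in probability for all such functions, systems and designs if and only if
$$N(n)\int_{\sqrt n}^{2n/\sqrt{N(n)}}\big(E\min(\eta_1^2,u^2)\big)^2\,\frac{du}{u^3}\to0 .$$
We also find the corresponding criterion for designs independent of the errors, and prove almost sure convergence under moment and growth conditions. The main tool is a new $L^2$ inequality for the distribution of sequential leverages.

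*Mathematics Subject Classification*: Primary 62G08, 62G20; Secondary 60G42.
*Key words and phrases*: orthogonal series, least squares, sequential design, infinite variance, consistency.

**1. Introduction.** Suppose that $f\in L^2[0,1]$ is observed through $y_i=f(x_i)+\eta_i$, $i=1,2,\ldots$, at random points $x_i\in[0,1]$. Each error is distributed as a random variable $\eta$ with $E|\eta|<\infty$, $E\eta=0$ and $P(\eta=0)<1$. Writing $\mu$ for Lebesgue measure, we assume throughout that

(A) $\eta_i$ is independent of $\mathcal G_i=\sigma(x_1,\ldots,x_i,\eta_1,\ldots,\eta_{i-1})$;

(B) for some $M\ge1$, $P(x_i\in A\mid x_1,\ldots,x_{i-1})\le M\mu(A)$ a.s. for all $i$ and all Borel sets $A$.

We call such a sequence $(x_i)$ a *sequential design*. It is *passive* if the sequences $(x_i)$ and $(\eta_i)$ are independent. A design which is not passive is the autoregression $x_{i+1}=F(y_i)$, where $x_1$ is uniform, $f$ is bounded and the errors have a Student distribution function $F$. Neither stationarity nor mixing is assumed.

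Let $e_1,e_2,\ldots$ be any complete orthonormal system of real functions in $L^2[0,1]$, and put $e^N=(e_1,\ldots,e_N)^T$. For $1\le N\le n$ let $\widehat f_N$ minimize $\sum_{i\le n}(y_i-g(x_i))^2$ over $g\in\operatorname{span}\{e_1,\ldots,e_N\}$. The fitted values are unique, hence so is the prediction error
$$d_N=\frac1n\sum_{i=1}^n\big(f(x_i)-\widehat f_N(x_i)\big)^2 .$$
In what follows $N(n)$ is a sequence of integers with $1\le N(n)\le n$ and $N(n)\to\infty$.

Popiński [11, Theorem 3.1] proved that $d_{N(n)}\to0$ in probability if $N(n)/n\to0$, for passive i.i.d. designs, analytic $e_k$ and errors of finite variance. Analyticity can be dropped by [7, Theorem 11.1]. Series estimators with dependent points were studied in [1] for sub-Gaussian errors, and in [4] under mixing and finite variance. Condition (B) is a form of the smoothness assumption of online learning. Under that assumption, least squares with light-tailed errors was analysed in [2] for bounded classes, and by Chen, Qian, Rakhlin and Zhivotovskiy [3] for arbitrary linear regressors. The closest result to ours is due to Chen and Yu [5], who show that $O(\sqrt{MNn/r})$ observations have sequential leverage above $r$. We are not aware of an earlier consistency criterion covering every error distribution with mean zero.

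To describe ours, put $H(u)=E\min(\eta^2,u^2)$ and
$$\Theta(n,N)=N\int_{\sqrt n}^{2n/\sqrt N}\frac{H(u)^2}{u^3}\,du,\qquad \Gamma(n,N)=\frac Nn\,H\Big(\frac n{\sqrt N}\Big).$$
For errors of finite variance both quantities are of order $N/n$.

In Section 2 we strengthen the leverage bound of [5] from a weak type estimate to an $L^2$ estimate. Section 3 derives sufficient conditions for convergence in probability and almost surely. In Section 4 we reach the main result, Theorem 4.2: consistency holds for all $f$, all systems and all sequential designs exactly when $\Theta(n,N(n))\to0$. For passive designs the exact condition is $\Gamma(n,N(n))\to0$.

**2. Leverages of a sequential design.** For $w_1,\ldots,w_k\in\mathbb R^N$ define, with $0/0=0$,
$$h(w_k\mid w_1,\ldots,w_{k-1})=\sup_{\theta\in\mathbb R^N}\frac{\langle\theta,w_k\rangle^2}{\sum_{j\le k}\langle\theta,w_j\rangle^2}.$$
This is the last diagonal element of the orthogonal projection of $\mathbb R^k$ onto $\{(\langle\theta,w_j\rangle)_{j\le k}:\theta\in\mathbb R^N\}$. It lies in $[0,1]$, does not depend on the order of $w_1,\ldots,w_{k-1}$, and cannot decrease when some of these vectors are deleted. Set
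$$\Phi(w_1,\ldots,w_k)=\prod_{j=1}^kh(w_j\mid w_1,\ldots,w_{j-1}),$$
$$v_i=e^N(x_i),\qquad h_i=h(v_i\mid v_1,\ldots,v_{i-1}),\qquad S=\sqrt{MNn}.$$
We call $h_i$ the *sequential leverages*. Successive conditioning in (B) gives, for $i_1<\ldots<i_k$ and Borel $\varphi\ge0$,
$$E\varphi(x_{i_1},\ldots,x_{i_k})\le M^k\int\varphi\,d\mu^k. \tag{1}$$

The first lemma is a version of the counting argument of [5] (see also [3]). Its prototype is Hammersley's bound for increasing subsequences [8].

LEMMA 2.1. *If $w_1,\ldots,w_k$ are i.i.d. random vectors in $\mathbb R^N$, then $E\Phi(w_1,\ldots,w_k)\le N^k/k!$.*

Proof. It suffices to show that for fixed vectors the sum of $\Phi$ over all $k!$ orderings is at most $N^k$. Group the orderings by their last vector. The $k$ possible last factors add up to the trace of a projection of rank at most $N$, so the claim follows by induction. ∎

For $c>0$ we have
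$$\sum_{k}\binom nk\frac{(cMN)^k}{k!}\le\sum_k\frac{(cS^2)^k}{(k!)^2}\le e^{2\sqrt c\,S}. \tag{2}$$
Since $2^h\le1+h$ on $[0,1]$, Lemma 2.1 together with (1) and (2) yields
$$E\,2^{h_1+\ldots+h_n}\le E\sum_{J\subset\{1,\ldots,n\}}\Phi\big((v_i)_{i\in J}\big)\le e^{2S}. \tag{3}$$

To go further we replace the sample by a weighted subsample. Regard $v_1,\ldots,v_n$ as fixed, take $\varepsilon>0$, and put $V_t=\varepsilon I+\sum_{i\le t}v_iv_i^T$. Let $\omega_1,\ldots,\omega_n$ be independent and uniform on $(0,1)$. Starting from $W_0=\varepsilon I$, define
$$a_i=v_i^TW_{i-1}^{-1}v_i,\qquad W_i=W_{i-1}+\pi_i^{-1}\mathbf 1\{\omega_i\le\pi_i\}\,v_iv_i^T,$$
where $\pi_i$ is the least of the numbers $1,\frac12,\frac14,\ldots$ that is at least $\min(1,a_i)$. The index $i$ is *retained* if $\omega_i\le\pi_i$. If $v_i=0$, we put $W_i=W_{i-1}$ and do not retain $i$. This scheme, and the interpolation in the next proof, are adapted from the online row sampling of Cohen, Musco and Pachocki [6].

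LEMMA 2.2. *For fixed $v_1,\ldots,v_n$ and $i,t\le n$,*
$$P\Big(a_i\ge\tfrac12v_i^TV_{i-1}^{-1}v_i\Big)\ge\tfrac12,\qquad E\sum_{j\le t}v_j^TW_t^{-1}v_j\le2N .$$

Proof. Zero vectors may be ignored. Let $\theta=V_{i-1}^{-1}v_i$ and $\alpha=\langle\theta,v_i\rangle$. Since $EW_{i-1}=V_{i-1}$, we have $\theta^TW_{i-1}\theta\le2\alpha$ with probability at least $1/2$. The Schwarz inequality $\alpha^2\le a_i\,\theta^TW_{i-1}\theta$ gives the first assertion.

For the second, put $Y_j=W_j+\frac12(V_t-V_j)$, $0\le j\le t$. Fix $j\ge1$ and condition on $\omega_1,\ldots,\omega_{j-1}$. Let $U=W_{j-1}+\frac12(V_t-V_j)$ and $b=v_j^TU^{-1}v_j\le a_j$. Both $Y_{j-1}$ and $Y_j$ have the form $U+sv_jv_j^T$, with $s=1/2$ and $s=\pi_j^{-1}\mathbf 1\{\omega_j\le\pi_j\}$ respectively, and
$$(U+sv_jv_j^T)^{-1}=U^{-1}-\frac s{1+sb}\,U^{-1}v_jv_j^TU^{-1}.$$
The factor $s/(1+sb)$ equals $1/(2+b)$ in the first case and has mean $1/(1+b/\pi_j)$ in the second. Either $\pi_j=1$ or $\pi_j\ge a_j\ge b$, so $b/\pi_j\le1+b$. Thus $EY_j^{-1}\preceq EY_{j-1}^{-1}$, and
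$$EW_t^{-1}=EY_t^{-1}\preceq Y_0^{-1}\preceq2V_t^{-1}.$$
Finally, $\sum_{j\le t}v_j^TV_t^{-1}v_j\le N$. ∎

Let $\nu(r)=\sum_{i\le n}P(h_i>r)$. The result of [5] gives $\nu(r)=O(S/\sqrt r)$, a bound which is not square integrable. Nevertheless the following holds.

THEOREM 2.1. *Under condition* (B),
$$\Big(\int_0^1\nu(r)^2\,dr\Big)^{1/2}\le38\sqrt{MNn}.$$

Proof. As $\nu\le n$, we may suppose that $M\le n$, so that $M\le S$. Carry out the above construction with $(\omega_i)$ independent of the design. Put $q_t(x)=e^N(x)^TW_t^{-1}e^N(x)$ for $0\le t\le n$, and $q_t=0$ for $t>n$. Then $q_t(x)$ is nonincreasing in $t$ and $a_i=q_{i-1}(x_i)$. For $r>0$ and an integer $B\ge1$ define
$$Z=\#\{i\le n:q_{i-1}(x_i)>r\ge q_{i+B-1}(x_i)\},$$
$$\Lambda(r)=E\,\#\{(i,t):i\le t\le n,\ q_t(x_i)>r\}.$$
If $a_i>r$ and $i$ is not counted in $Z$, then $q_t(x_i)>r$ for $t=i,\ldots,i+B-1$. From this and Lemma 2.2,
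$$\sum_{i\le n}P(a_i>r)\le EZ+\frac{\Lambda(r)}B,\qquad\int_0^\infty\Lambda(r)\,dr\le2Nn. \tag{4}$$

We bound $Z$ by summing over all possible subsamples, as in sample compression [10]. Take $J\subset\{1,\ldots,n\}$ and nonnegative integers $l=(l_i)_{i\in J}$. Define $q_t^{J,l}$ like $q_t$, with $W_t$ replaced by $\varepsilon I+\sum_{i\in J,\,i\le t}2^{l_i}v_iv_i^T$, and put
$$A_i^{J,l}=\{x:q^{J,l}_{i-1}(x)>r\ge q^{J,l}_{i+B-1}(x)\},\qquad\Phi_{J,l}=\Phi\big((2^{l_i/2}v_i)_{i\in J}\big).$$
These objects depend on the design only through $(x_i)_{i\in J}$. By monotonicity each $x$ lies in at most $B$ of the sets $A_i^{J,l}$, so $\sum_i\mu(A_i^{J,l})\le B$.

Suppose that $J$ is the actual set of retained indices and $\pi_i=2^{-l_i}$ for $i\in J$. Then $q_t^{J,l}=q_t$. The factor of $\Phi_{J,l}$ belonging to $i$ is at least $a_i/(\pi_i+a_i)$, which exceeds $1/3$ because $\pi_i<2a_i$. Consequently,
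$$2^Z\le\sum_{J,l}6^{|J|}\Phi_{J,l}\prod_{i\in J}\mathbf 1\{\omega_i\le2^{-l_i}\}\prod_{i\notin J}\big(1+\mathbf 1\{x_i\in A_i^{J,l}\}\big).$$
Expand the last product, apply (1) to each term, and integrate first over the variables with indices outside $J$. Since $\prod_{i\notin J}(1+M\mu(A_i^{J,l}))\le e^{MB}$, we get
$$E2^Z\le e^{MB}\sum_J(12M)^{|J|}\sum_l\Big(\prod_{i\in J}2^{-l_i-1}\Big)\int\Phi_{J,l}\,d\mu^{|J|}.$$
The inner sum is the mean of $\Phi$ at $|J|$ independent copies of $2^{\ell/2}e^N(x)$, where $x$ is uniform and $\ell$ is independent of $x$ with $P(\ell=j)=2^{-j-1}$, $j\ge0$. Lemma 2.1 and (2) give $E2^Z\le e^{MB+7S}$. By Jensen's inequality, $EZ\le2MB+11S$.

Choosing $B=\lfloor\sqrt{\Lambda(r)/M}\rfloor+1$ in (4), we obtain
$$\sum_{i\le n}P(a_i>r)\le3\sqrt{M\Lambda(r)}+13S.$$
Since $V_i^{-1}\preceq V_{i-1}^{-1}$, the first part of Lemma 2.2 implies
$$\sum_{i\le n}P(v_i^TV_i^{-1}v_i>r)\le2\sum_{i\le n}P(a_i>r/2)\le6\sqrt{M\Lambda(r/2)}+26S .$$
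By (4), the right side has norm at most $38S$ in $L^2(0,1)$. As $\varepsilon\downarrow0$ we have $v_i^TV_i^{-1}v_i\uparrow h_i$, so the left side increases to $\nu(r)$. ∎

**3. Prediction error and sufficient conditions for consistency.** For a sequence $\xi=(\xi_i)$ let
$$R_t(\xi)=\sup_{g\in\operatorname{span}\{e_1,\ldots,e_N\}}\ \sum_{i\le t}\big(2g(x_i)\xi_i-g(x_i)^2\big). \tag{5}$$
This is the squared norm of the projection of $(\xi_i)_{i\le t}$ onto the space of vectors $(g(x_i))_{i\le t}$. It is nondecreasing in $N$. When $\xi_i=\eta_i$ we write simply $R_t$.

Let $r_k$ be the remainder of the Fourier series of $f$ after $k$ terms, and $p_k=\int r_k^2\,d\mu$, so that $p_k\to0$. By Pythagoras' theorem,
$$\frac{R_n}n\le d_N\le\frac1n\sum_{i\le n}r_k(x_i)^2+\frac{R_n}n\qquad(k\le N), \tag{6}$$
and $Er_k(x_i)^2\le Mp_k$. Hence $d_{N(n)}\to0$ in probability if and only if $R_n/n\to0$ in probability, where $N=N(n)$.

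We use the classical recursion for residual sums of squares (cf. Lai and Wei [9]). Let $\widehat\xi_t$ be the value at $x_t$ of the minimum norm least squares fit to $\xi_1,\ldots,\xi_{t-1}$. Subtracting this fit from the data shows that the $t$th observation increases the residual sum of squares by that of the vector $(0,\ldots,0,\xi_t-\widehat\xi_t)$, which is $(1-h_t)(\xi_t-\widehat\xi_t)^2$. With $\gamma_t=(1-h_t)\widehat\xi_t$ it follows that
$$R_t(\xi)-R_{t-1}(\xi)=\xi_t^2-(1-h_t)(\xi_t-\widehat\xi_t)^2\le h_t\xi_t^2+2\gamma_t\xi_t-\gamma_t^2. \tag{7}$$
Putting $\xi_t=0$ here shows also that $\gamma_t^2\le R_{t-1}(\xi)$.

Define
$$\delta_n=E|\eta|\mathbf 1\{|\eta|>\sqrt n\},\qquad\psi_n(r)=E\min(1,r\eta^2/n).$$
Then $\delta_n\to0$, the function $\psi_n$ is concave and nondecreasing, and $n\psi_n(N/n)=\Gamma(n,N)$.

LEMMA 3.1. *For every sequential design and $0<\varepsilon\le1$,*
$$P\Big(\max_{t\le n}R_t\ge2n(\varepsilon+\delta_n^2)\Big)\le\frac1\varepsilon\sum_{i\le n}E\psi_n(h_i)\le\frac{56}\varepsilon\sqrt{M\Theta(n,N)}. \tag{8}$$
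*For a passive design, moreover, $P(R_n\ge2n(\varepsilon+\delta_n^2))\le\Gamma(n,N)/\varepsilon$.*

Proof. We truncate each error at a level determined by its leverage. Put
$$m_i=E\big(\eta_i\mathbf 1\{h_i\eta_i^2\le n\}\mid\mathcal G_i\big),\qquad\xi_i=\eta_i\mathbf 1\{h_i\eta_i^2\le n\}-m_i .$$
As $h_i\le1$ is $\mathcal G_i$-measurable and $E\eta=0$, we have $|m_i|\le\delta_n$. Outside an event of probability at most $\sum_iP(h_i\eta_i^2>n)$, therefore, $R_t\le2R_t(\xi)+2n\delta_n^2$ for all $t\le n$.

Let $\tau$ be the first $t$ with $R_t(\xi)\ge\varepsilon n$. The variable $\gamma_i\mathbf 1\{\tau\ge i\}$ is bounded and $\mathcal G_i$-measurable, so (7) gives
$$\varepsilon nP(\tau\le n)\le ER_{\min(\tau,n)}(\xi)\le\sum_{i\le n}Eh_i\xi_i^2\le\sum_{i\le n}Eh_i\eta_i^2\mathbf 1\{h_i\eta_i^2\le n\}.$$
This proves the first inequality in (8).

The function $\psi_n(r)/r=H(\sqrt{n/r})/n$ is nonincreasing and dominates $\psi_n'(r)$. The substitution $r=n/u^2$ gives
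$$\int_{N/(4n)}^1\Big(\frac{\psi_n(r)}r\Big)^2dr=\frac{2\Theta(n,N)}{Nn}.$$
Restricting this integral to $r\le N/n$ shows that $\Gamma^2\le\frac83\Theta$. By the Schwarz inequality and Theorem 2.1,
$$\sum_{i\le n}E\psi_n(h_i)\le\Gamma+\int_{N/n}^1\psi_n'(r)\nu(r)\,dr\le\Gamma+38\sqrt{2M\Theta}\le56\sqrt{M\Theta}.$$

For a passive design, condition on all the points and let $\Pi$ be the $n\times n$ projection matrix defining $R_n$. Truncate and centre as before, with $\Pi_{ii}$ in place of $h_i$. The $\xi_i$ are conditionally independent, and those with $\Pi_{ii}=0$ do not enter $R_n(\xi)$. Thus $ER_n(\xi)=\sum_iE\Pi_{ii}\xi_i^2$, and Markov's inequality gives the bound $\varepsilon^{-1}\sum_iE\psi_n(\Pi_{ii})$. Since $\sum_i\Pi_{ii}\le N$ and $\psi_n$ is concave, this is at most $\Gamma/\varepsilon$. ∎

THEOREM 3.1. *If $\Theta(n,N(n))\to0$, then $d_{N(n)}\to0$ in probability for every $f\in L^2[0,1]$, every complete orthonormal system and every sequential design. For passive designs it is enough that $\Gamma(n,N(n))\to0$.*

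Proof. Combine (6) and Lemma 3.1. ∎

Under a moment condition the convergence is almost sure.

THEOREM 3.2. *Let $E|\eta|^p<\infty$ for some $1<p\le2$, and let $N(n)/n\to0$. Then $d_{N(n)}\to0$ a.s. for every $f\in L^2[0,1]$ and every complete orthonormal system, in each of the following cases:*

(i) *the design is sequential and $N(n)=O(n^{p-1})$;*

(ii) *the design is sequential, its points are i.i.d., and $N(n)=O(n^{2-2/p})$.*

Proof. Fix $k$ and put $g=r_k^2$. By (B),
$$\sum_iP(g(x_i)>i)\le Mp_k,\qquad\sum_ii^{-2}Eg(x_i)^2\mathbf 1\{g(x_i)\le i\}\le2Mp_k,$$
and $E(g(x_i)\mid x_1,\ldots,x_{i-1})\le Mp_k$. The Borel–Cantelli lemma and the martingale strong law give $\limsup n^{-1}\sum_{i\le n}g(x_i)\le Mp_k$ a.s. As $k$ is arbitrary, by (6) it remains to prove that $R_n/n\to0$ a.s.

Let first $p<2$. Apply (8) with $n=2^j$ and $N=N_j=\max_{t\le2^j}N(t)$. By monotonicity of $R_t$ in $N$ and the Borel–Cantelli lemma, it suffices to show that the numbers $\Sigma_j=\sum_{i\le n}E\psi_n(h_i)$ are summable. Below, $C$ denotes constants independent of $j$.

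In case (i), put $s_l=2^{l/2}$. Then (8) gives $\Sigma_j\le Cs_j^{p-1}\sum_{l\ge j}H(s_l)/s_l$. Since $1<p<2$,
$$\sum_j\Sigma_j\le C\,E\sum_ls_l^{p-2}\min(\eta^2,s_l^2)\le CE|\eta|^p .$$

In case (ii), exchangeability gives $Eh_i\le N_j/i$. For a fixed $q\in(p/2,1)$, concavity yields
$$E\psi_n(h_i)\le\psi_n(N_j/i)\le(n/i)^q\,E\big[\min(1,N_j\eta^2/n^2)^q\big].$$
Hence $\sum_j\Sigma_j\le C\,E\sum_j2^j\min(1,2^{-2j/p}\eta^2)^q\le CE|\eta|^p$.

Now let $p=2$ and $N=N(n)$. Fix $K>0$ and put
$$\xi_i=\eta_i\mathbf 1\{|\eta_i|\le K\}-E\eta\mathbf 1\{|\eta|\le K\}.$$
By Hoeffding's lemma, $\exp\big(\sum_{i\le t}(2\gamma_i\xi_i-\gamma_i^2)/(2K^2)\big)$, $t\le n$, is a supermartingale. Together with (3) and (7), this gives for every $\varepsilon>0$
$$P\big(R_n(\xi)>(4K^2+1)\varepsilon n\big)\le2^{-\varepsilon n}e^{2S}+e^{-\varepsilon n/(2K^2)}.$$
As $S=o(n)$, these probabilities are summable, so $R_n(\xi)/n\to0$ a.s. From $R_n\le2R_n(\xi)+2\sum_{i\le n}(\eta_i-\xi_i)^2$ we get $\limsup R_n/n\le2E\eta^2\mathbf 1\{|\eta|>K\}$ a.s. Let $K\to\infty$. ∎

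**4. Necessary conditions on the order of regression.** For passive designs the trigonometric system already shows that Theorem 3.1 is exact.

THEOREM 4.1. *The condition $\Gamma(n,N(n))\to0$ is necessary and sufficient for $d_{N(n)}\to0$ in probability for all $f\in L^2[0,1]$, all complete orthonormal systems and all passive designs. It is necessary even for the system $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\ldots$ and a passive design of i.i.d. uniform points.*

Proof. Only necessity remains. Suppose that $R_n/n\to0$ in probability for this system and design. Let $\zeta_i=\eta_i-\eta_i'$, where $(\eta_i')$ is a copy of the errors independent of everything else. Then $R_n(\zeta)/n\to0$ in probability. Given the design and the $|\zeta_i|$, the signs are independent and symmetric, so $R_n(\zeta)$ has mean $Q=\sum_i\Pi_{ii}\zeta_i^2$ and second moment at most $3Q^2$. By the Paley–Zygmund inequality it is at least $Q/2$ with conditional probability at least $1/12$. Thus $Q/n\to0$ in probability.

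We have $|v_i|^2\ge N/2$ and $E(\sum_{j\ne i}\langle v_i,v_j\rangle^2\mid x_i)\le n|v_i|^2$. Taking $\theta=v_i$ in the definition of leverage, we find that with probability at least $1/2$,
$$\Pi_{ii}\ge\frac{|v_i|^2}{|v_i|^2+2n}\ge\frac N{5n}.$$
So with probability at least $1/3$ this holds for at least $n/4$ indices. The $\zeta_i$ being independent of the design, $Nn^{-2}\sum_{i\le\lceil n/4\rceil}\zeta_i^2\to0$ in probability. Hence $(Ee^{-N\zeta_1^2/n^2})^{\lceil n/4\rceil}\to1$, which forces $nE\min(1,N\zeta_1^2/n^2)\to0$.

Finally, if $a$ is a median of $\eta$, then $P(|\eta-a|>u)\le2P(|\zeta_1|>u)$. As $\zeta_1$ is nondegenerate, for $u\ge1$ we get
$$H(u)\le4E\min(\zeta_1^2,u^2)+2a^2\le CE\min(\zeta_1^2,u^2).$$
Taking $u=n/\sqrt N$ gives $\Gamma(n,N(n))\to0$. ∎

For sequential designs we need a construction. Let $x_1',x_2',\ldots$ be i.i.d. uniform on $[0,\frac12)$ and independent of the errors. An *acceptance rule* decides, on the basis of $x_1',\ldots,x_i',\eta_1,\ldots,\eta_{i-1}$, either to accept the $i$th point and put $x_i=x_i'$, or to reject it and put $x_i=x_i'+\frac12$. Every such rule defines a sequential design with $M=2$.

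LEMMA 4.1. *Suppose that $\Gamma(n,N(n))\to0$ but $\Theta(n,N(n))\not\to0$. There is $\kappa>0$ with the following property. Given $n_0\ge1$ and an acceptance rule for $i\le n_0$, there are arbitrarily large $n$ for which one can extend the rule to $i\le n$ and find at most $N(n)/2$ polynomials such that $P(R_n>\kappa n)>\kappa$, the supremum in* (5) *being taken over their span.*

Proof. Write $N=N(n)$. Since $\Gamma\ge H(1)N/n$, we have $N/n\to0$. Let $u_j=2^j\sqrt n$, and let $m$ be the largest integer with $u_m\le n/\sqrt N$. Put
$$b_j=u_jP(u_j<|\eta|\le u_{j+1})\quad(0\le j<m),\qquad\beta=\sum_jb_j^2 .$$
Note that $\sum_jb_j\le\delta_n$. Splitting the range of $|\eta|$ at $u_0,\ldots,u_m$ gives, for $0\le j\le m$,
$$\frac{H(u_j)}{u_j}\le2^{-j}\frac{H(\sqrt n)}{\sqrt n}+4\sum_{i<m}2^{-|i-j|}b_i+2^{j-m}\frac{H(u_m)}{u_m}.$$
Here $H(u_m)/u_m\le2\Gamma/\sqrt N$. Also $\Theta\le CN\sum_{j\le m}(H(u_j)/u_j)^2$, because $H(2u)\le4H(u)$. Young's convolution inequality now yields
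$$\Theta\le C\Big(\frac NnH(\sqrt n)^2+N\beta+\Gamma^2\Big)$$
with an absolute constant $C$. So there is $c>0$ such that one of the inequalities
$$\text{(I)}\quad\sqrt{N/n}\,H(\sqrt n)\ge c,\qquad\qquad\text{(II)}\quad\sqrt{N\beta}\ge c$$
holds for infinitely many $n$. We take such an $n\ge4n_0$, as large as needed.

Both cases use a slowly moving support, a device which also underlies the lower bound in [2]. By splitting binary digits, fix a Borel map $(z,w):[0,\frac12)\to(0,1]^2$ carrying the uniform distribution to the uniform distribution. For integers $G,L\ge1$, say that $x\in[0,\frac12)$ has *group* $\lceil Gw(x)\rceil$ and *level* $\lceil Lz(x)\rceil$. A group and a level determine a *cell*. The *period* of an index $i\le n$ is $\lceil Li/n\rceil$. Call an index $i>n_0$ *diagonal* if $z(x_i')\le i/n$ and the level of $x_i'$ equals the period of $i$.

The probability of being diagonal is $(Li/n-\lceil Li/n\rceil+1)/L\le1/L$. For $i=1,\ldots,n$ the numerators run equally often through $d/n,2d/n,\ldots,1$, where $d=\gcd(L,n)$. Their average is thus at least $1/2$, and
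$$\sum_{n_0<i\le n}P(i\text{ is diagonal})\ge\frac n{4L}. \tag{9}$$
Fewer than $n/L$ indices precede $i$ in its period. Hence for a fixed cell and fixed $i$,
$$E\,\#\{k<i:k\text{ has the period of }i,\ x_k'\text{ lies in the cell}\}\le\frac n{GL^2}. \tag{10}$$

Among the accepted points of group $g$ with index at most $t$, consider those of the highest level. Let $T_g(t)$ be the square of the sum of their errors divided by their number, or $0$ if there are none. Let $\varphi_g$ equal $\lambda^l$ on the cell of group $g$ and level $l$, for each $l$, and vanish elsewhere on $[0,1]$. These functions have disjoint supports. So if the space in (5) contains them, then
$$R_n\ge\sum_{g\le G}\frac{(\sum_{i\le n}\varphi_g(x_i)\eta_i)^2}{\sum_{i\le n}\varphi_g(x_i)^2}\longrightarrow\sum_{g\le G}T_g(n)\qquad(\lambda\to\infty). \tag{11}$$
The rules below do not depend on $\lambda$.

*Case* (I). Take $G=\lfloor N/2\rfloor$ and $L=\lceil2\sqrt{n/G}\rceil\le6\sqrt{n/N}$. Both tend to infinity. Accept $x_i'$, $i>n_0$, if and only if $i$ is diagonal, its cell contains no accepted point, and its group is not closed. A group becomes closed once a point accepted in this way has an error of absolute value greater than $L$.

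The variables $X_i=\min(\eta_i^2,n)\mathbf 1\{|\eta_i|>L,\ i\text{ diagonal}\}$, $n_0<i\le n$, are independent. Let $X$ be their sum. Since $E|\eta|<\infty$, we have $H(L)=o(L)$, and (9) gives
$$EX\ge\frac n{4L}\big(H(\sqrt n)-H(L)\big)\ge\frac{cn}{30}.$$
Call $i$ *spoiled* if at least one of the following occurs:

- one of $x_1',\ldots,x_{n_0}'$ lies in the group of $x_i'$;
- some diagonal $k<i$ has $x_k'$ in that group and $|\eta_k|>L$;
- some $k<i$ of the same period has $x_k'$ in the cell of $x_i'$.

Given $(x_i',\eta_i)$, by (10) this has probability at most $n_0/G+LP(|\eta|>L)+1/4$, which is below $1/2$ for large $n$.

If $X_i>0$ and $i$ is not spoiled, then $x_i'$ is accepted, closes its group, and is alone at the highest level there. So the sum $Y$ of the unspoiled $X_i$ satisfies $Y\le\sum_gT_g(n)$. Moreover $EY\ge EX/2$ and $EY^2\le(EX)^2+nEX$. By the Paley–Zygmund inequality,
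$$P\Big(\sum_gT_g(n)\ge\frac{cn}{120}\Big)\ge\frac1{16(1+30/c)}.$$

*Case* (II). Here we use several pairs $(G,L)$ with one and the same design. Put $G_j=\lfloor Nb_j^2/(2\beta)\rfloor$, so that $\sum_jG_j\le N/2$, and let $\mathcal J=\{j:G_j\ge4n_0\}$. For $j\notin\mathcal J$ we have $b_j^2<8n_0\beta/N$. Thus for large $n$,
$$\sum_{j\notin\mathcal J}b_j^2\le\delta_n\sqrt{8n_0\beta/N}\le\beta\delta_n\sqrt{8n_0}/c\le\beta/2 .$$
Since $G_j\ge Nb_j^2/(4\beta)$ for $j\in\mathcal J$, it follows that $\sum_{j\in\mathcal J}b_j\sqrt{G_j}\ge c/4$. For $j\in\mathcal J$ take
$$L_j=\big\lceil n/(u_j\sqrt{G_j})\big\rceil\le2n/(u_j\sqrt{G_j}),$$
and form the functions $\varphi_{j,g}$ and the statistics $T_{j,g}$ belonging to $(G_j,L_j)$.

Accept $x_i'$, $i>n_0$, exactly when $z(x_i')\le i/n$, up to the first time $t\ge n_0$ at which some $T_{j,g}(t)\ge n/20$. Reject all later points up to index $n$, which leaves every $T_{j,g}$ unchanged. The probability that such a time $t\le n$ exists can be computed for the rule without stopping, which we now consider.

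Let $E_i$, $n_0<i\le n$, be the event that for some $j\in\mathcal J$ the index $i$ is diagonal for $L_j$ and $u_j<|\eta_i|\le u_{j+1}$. These events are independent, and by (9),
$$\sum_iP(E_i)\ge\sum_{j\in\mathcal J}\frac n{4L_j}\cdot\frac{b_j}{u_j}\ge\frac c{32}.$$
So one of them occurs with probability at least $1-e^{-c/32}$. Condition on the last $i$ for which $E_i$ occurs and on $(x_i',\eta_i)$. This determines $j$, a group $g$ and a cell, while $x_1',\ldots,x_{i-1}'$ remain i.i.d. uniform.

The group contains one of $x_1',\ldots,x_{n_0}'$ with conditional probability at most $n_0/G_j\le1/4$. Since $n/(G_jL_j^2)\le4^j$, the count in (10) exceeds $4^{j+1}$ with conditional probability at most $1/4$. Suppose neither happens. The level of an accepted point with index greater than $n_0$ never exceeds its period. Hence at time $i$ the cell of $x_i'$ is the highest occupied cell of its group, and it contains at most $5\cdot4^j$ accepted points.

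The sum of the errors in this cell changes by $\eta_i$ at time $i$. It therefore has absolute value at least $u_j/2$ at time $i-1$ or at time $i$. At that time $T_{j,g}\ge u_j^2/(20\cdot4^j)=n/20$. For the stopped rule we conclude that
$$P\Big(\max_{j,g}T_{j,g}(n)\ge\frac n{20}\Big)\ge\frac{1-e^{-c/32}}2 .$$

In both cases we have used at most $N/2$ bounded functions. By (11) and Fatou's lemma, $P(R_n>\kappa n)>\kappa$ for some $\lambda$, with $\kappa>0$ depending only on $c$. Now approximate these functions almost everywhere by polynomials. The points $x_i$ have densities, and by (5), $R_n$ is lower semicontinuous in the values of the spanning functions at these points. Fatou's lemma shows that the strict inequality persists for some approximants. ∎

This leads to the main result.

THEOREM 4.2. *Let $\eta$ be any nondegenerate integrable random variable with mean zero, and let $N(n)\le n$, $N(n)\to\infty$. Then $d_{N(n)}\to0$ in probability for every $f\in L^2[0,1]$, every complete orthonormal system and every design satisfying* (A) *and* (B) *if and only if*
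$$\lim_{n\to\infty}N(n)\int_{\sqrt n}^{2n/\sqrt{N(n)}}\big(E\min(\eta^2,u^2)\big)^2\,\frac{du}{u^3}=0. \tag{12}$$
*If* (12) *fails, then consistency fails for $f=0$, for one fixed complete orthonormal system of analytic functions and one fixed design with $M\le2$.*

Proof. Sufficiency is Theorem 3.1. Suppose that (12) fails. If $\Gamma(n,N(n))\not\to0$, Theorem 4.1 supplies the example.

Otherwise we build a rule and a list of polynomials in stages, beginning with an accepted first point and the polynomial $1$. At stage $s\ge1$ let $D$ be the length of the list. Apply Lemma 4.1 to the rule constructed so far, with $n=n_s$ larger than all earlier indices and $N(n_s)\ge2D$. Append the resulting polynomials to the list, followed by $x^s$.

Orthonormalize the infinite list, omitting dependent terms. This gives a complete orthonormal system of polynomials. The span of its first $N(n_s)$ members contains the polynomials supplied by the lemma at stage $s$. By (6), $P(d_{N(n_s)}>\kappa)>\kappa$ for every $s$. ∎

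**5. Conclusions.** Evaluating $\Theta$ and $\Gamma$ gives the following exact conditions on $N=N(n)\to\infty$.

| Errors | All sequential designs | All passive designs |
|---|---|---|
| finite variance | $N=o(n)$ | $N=o(n)$ |
| $P(\lvert\eta\rvert>u)\asymp u^{-\alpha}$, $1<\alpha<2$ | $N=o(n^{\alpha-1})$ | $N=o(n^{2-2/\alpha})$ |
| $P(\lvert\eta\rvert>u)\asymp u^{-1}(\log u)^{-a}$, $a>1$ | $N=o((\log n)^{2a-1})$ | $N=o((\log n)^{2a})$ |

With finite variance, the growth condition of [11] thus remains exact when the points depend on earlier observations, and by Theorem 3.2 it gives almost sure convergence. In the other two rows such dependence strictly lowers the admissible order. The second row, with $\alpha$ slightly above $p$, shows that for $p<2$ neither exponent in Theorem 3.2 can be increased.

In the first two rows, the weak type bound of [5] could replace Theorem 2.1 in our proof of sufficiency. In the third it would give only $N=o((\log n)^{2a-2})$, so it does not yield the general criterion (12).

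For every error distribution considered here some sequence $N(n)\to\infty$ satisfies (12). Indeed, $H(u)\le uE|\eta|$ and $\int_0^\infty H(u)u^{-2}du=2E|\eta|$, so $H(u)^2u^{-3}$ is integrable. The necessity of (12) concerns the whole class of systems and designs, and a particular pair may admit a larger order.

Sections 2 and 3 use no special property of the interval. Their results hold with the same proofs for a complete orthonormal sequence on any probability space with base measure $\mu$, in particular for regression functions of several variables.
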